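# The Least Number of Equations in the Equation Approach to Degenerate Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $f,g_1,\dots,g_m$ be twice continuously differentiable on $\mathbb R^n$, and consider the problem

$$
\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& g_i(x)=0\quad i=1,\dots,p\\ & g_i(x)\le 0\quad i=p+1,\dots,m.\end{cases}\tag{1}
$$

The idea of making the multiplier in the augmented Lagrangian $L$ a function of $x$ is due to Fletcher [7]. It was developed by Tapia [17] and by Glad and Polak [9]. Nguyen Dinh Hoa [12] used it to reduce (1) to the square system

$$\nabla_xL(x,w(x),C)=0,\tag{2}$$

whose left side is a formula in the values and gradients of the data at $x$. For linearly independent constraint gradients, [12] establishes two properties.

(e) *The solutions of the system are exactly the critical (Kuhn–Tucker) points of* (1).

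(n) *At a solution with strict complementarity and the second order sufficient condition, the Jacobian of the system has rank $n$ for all large $C$.*

Later work on multiplier functions removed strict complementarity [6] and relaxed the assumptions at infeasible points [1], but kept linear independence at the solution. The fast methods of Wright [18], Hager [10], and Izmailov and Solodov [13] allow dependent gradients. They carry the multiplier as an unknown and start near a suitable value of it. Anitescu proved that a minimum with the Mangasarian–Fromovitz condition and quadratic growth is an isolated critical point [2], and gave a superlinearly convergent primal method for it based on quadratically constrained subproblems [3]. We call such minima *admissible*. His results make it natural to ask for a system like (2) with a Jacobian of rank $n$ at every admissible solution.

In this paper we determine how many equations such a system needs. A *rule* is a formula in the values and gradients of the data, common to all problems with given $n,m,p$. If the active gradients at an admissible solution have rank $r$, we put

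$$k=n-r,\qquad \delta=(\text{number of active constraints})-r,$$

and call $(k,\delta)$ the *type* of the solution. For every type with $k\delta>0$ that can occur we prove the following.

(A) *Suppose the rule is continuous, satisfies* (e), *and contains a constant $C$. To have rank $n$ at each solution of this type for all $C$ above a bound depending on the problem, $n+1$ equations are necessary and sufficient.*

(B) *Suppose the rule contains no adjustable constant. To have rank $n$ at each solution of this type, $n+k\delta$ equations are necessary and sufficient. The lower bound assumes neither continuity nor* (e), *and it is attained by a continuous rule satisfying* (e).

Here (e) refers to problems whose feasible points satisfy the Mangasarian–Fromovitz condition. Thus the continuous square systems of [12] cannot be extended to cover even one dependent gradient, unless the active gradients span $\mathbb R^n$. Both lower bounds use only problems with a linear objective, quadratic constraints, and a strictly complementary multiplier satisfying the second order sufficient condition.

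We know of no earlier lower bounds of this kind. They concern the rank of the Jacobian, and so differ from counts of the polynomials needed to define critical points as a complex variety, such as those used in [15]. The constructions use two known devices: identification by a fractional power of a residual [5], [13], and the adjoining of vanishing minors, as in deflation [11]. The additional point is to secure continuity and (e) without exceeding the lower bound.

Section II contains definitions and three lemmas. The test problems are studied in Section III. The lower bounds in (B) and (A) are proved in Sections IV and V, and Section IV also treats generalized Jacobians. The rules attaining the bounds are constructed in Section VI. Section VII gives the resulting iteration.

**II. The rules and the admissible solutions.** The *jet* of problem (1) at $x$ is

$$z(x)=(f(x),g(x),\nabla f(x),\nabla g(x)).$$

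Jets form a Euclidean space $\mathcal J$. We write its elements as $z=(\varphi,g,c,A)$, where $A$ has columns $a_1,\dots,a_m$. A set of indices used as a subscript selects components or columns.

DEFINITION 2.1. A *rule with $N$ equations* is an arbitrary map $\Phi:\mathcal J\to\mathbb R^N$. It assigns to problem (1) the system $\Phi(z(x))=0$. The rule is *nonsingular at $x^*$* if $x\mapsto\Phi(z(x))$ is differentiable at $x^*$ with a derivative of rank $n$. Otherwise it *fails* at $x^*$.

Let $F(x,u)=f(x)+u^Tg(x)$. At a critical point $x^*$ let $I$ be the set of active indices, equalities included, and let $U$ be the set of Lagrange multipliers. Put $H(u)=\nabla^2_{xx}F(x^*,u)$ and

$$T=\{d\mid \nabla g_i(x^*)^Td=0,\ i\in I\},\qquad \dim T=k.$$

A direction $d$ is *critical* if $\nabla f(x^*)^Td=0$ and $\nabla g_i(x^*)^Td\le0$ for $i\in I$, with equality for $i\le p$. Every $d\in T$ is critical. We call $B\subset I$ a *basis* if the gradients indexed by $B$ form a basis of $T^\perp$.

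Let $\Omega$ be the open set of jets for which $a_1,\dots,a_p$ are independent and some $s$ satisfies

$$g_i+a_i^Ts=0\ \ (i\le p),\qquad g_i+a_i^Ts\le0\ \ (i>p)\tag{3}$$

with all the inequalities strict. At a feasible point, $z(x)\in\Omega$ is the Mangasarian–Fromovitz condition.

DEFINITION 2.2. A critical point $x^*$ is an *admissible solution* if $z(x^*)\in\Omega$ and

$$\text{for every critical } d\ne0 \text{ there is } \lambda\in U \text{ with } d^TH(\lambda)d>0.\tag{4}$$

Under the Mangasarian–Fromovitz condition, (4) is equivalent to quadratic growth of $f$ on the feasible set (see [2], [4]). We shall use only (4).

Let $K$ be the closed set of feasible jets satisfying the Fritz John conditions. In $\Omega$ these are the Kuhn–Tucker conditions. Hence a rule with zero set $K$ satisfies (e) in the sense of Section 1.

For $z\in\Omega$ let $s(z)$ minimize $c^Ts+\frac12\|s\|^2$ subject to (3). Then $s(z)=0$ exactly when $z\in K$. The map $s$ is continuous on $\Omega$. Indeed, if $z^l\to z$, every strictly feasible point for $z$ is a limit of feasible points for $z^l$, and the strictly feasible points are dense in (3). So $s(z^l)$ is bounded and each of its limit points is optimal for $z$.

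Two problems are *equivalent at $x^*$* if their data agree there up to the second derivatives. Equivalence preserves admissibility and type. The next lemma is a device from the theory of sufficient jets (compare [14]).

LEMMA 2.3. *Let $t_l=\|x^l-x^*\|>0$ tend to zero. Let $h_l$ be polynomial maps of degree at most two whose derivatives of order $i=0,1,2$ at $x^l$ are $o(t_l^{2-i})$. After passing to a subsequence, there is a $C^2$ map $h$ which equals $h_l$ near each $x^l$ and vanishes at $x^*$ with its first two derivatives.*

Proof. Arrange that $t_{l+1}\le t_l/4$. Take a smooth function $\beta$, equal to $1$ near $0$ and supported in the ball of radius $1/2$, and put

$$h(x)=\sum_l\beta\big((x-x^l)/t_l\big)\,h_l(x).$$

The supports are disjoint, and $\|x-x^*\|\ge t_l/2$ on the $l$-th one. By Leibniz' formula the derivative of $h$ of order $i\le2$ is $o(\|x-x^*\|^{2-i})$. This gives the assertion. ∎

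LEMMA 2.4. *Let $Z\subset\mathcal J$. Suppose that every problem equivalent to* (1) *at $x^*$ has its jets outside $Z$ in some punctured neighborhood of $x^*$. Then there is $\gamma>0$ such that $\operatorname{dist}(z(x),Z)\ge\gamma\|x-x^*\|^2$ near $x^*$.*

Proof. Otherwise there are $x^l\to x^*$, $x^l\neq x^*$, and $z^l\in Z$ with $z^l-z(x^l)=o(t_l^2)$. Let $h_l$ be the affine map whose values and gradients at $x^l$ form $z^l-z(x^l)$. Adding the map $h$ of Lemma 2.3 to $(f,g)$ gives an equivalent problem with jet $z^l$ at $x^l$, a contradiction. ∎

The case $\sigma=0$ of the following lemma is Anitescu's theorem on isolated critical points [2]. The case $\sigma>0$ is needed in Section VI.

LEMMA 2.5. *Let $x^*$ be admissible, let $B$ be a basis, and let $q(x)$ be the value of $A_B(A_B^TA_B)^{-1}g_B$ at $z(x)$. Some punctured neighborhood of $x^*$ contains no point $x$ such that*

$$s(z(x))=\sigma q(x),$$

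*where either $\sigma=0$, or $\sigma>0$ and the vectors $\nabla f(x)$ and $\nabla g_i(x)$, $i\in I$, lie in the range of $\nabla g_B(x)$.*

Proof. Suppose a sequence of such points tends to $x^*$. We omit its index and put $d=x-x^*$, $t=\|d\|$, $s=s(z(x))$. Then $s\to0$. The quadratic problem defining $s$ has a multiplier $u$, so that

$$\nabla_xF(x,u)=-s,\qquad u^T(g(x)+\nabla g(x)^Ts)=0.$$

Eventually $u$ is supported in $I$, and it is bounded by the Mangasarian–Fromovitz condition. Pass to a subsequence on which $u\to\bar u\in U$, $d/t\to\bar d$, and the set $S=\{1,\dots,p\}\cup\{i>p\mid u_i>0\}$ is constant.

Let $P$ be the orthogonal projector onto $T^\perp$. We have $q(x)=Pd+o(t)$, and hence

$$g_i(x)+\nabla g_i(x)^Ts=(1+\sigma)\big(\nabla g_i(x^*)^Td+o(t)\big),\qquad i\in I.$$

So $\nabla g_i(x^*)^T\bar d\le0$ on $I$, with equality on $S$. Since $\bar u$ is supported in $S$, the direction $\bar d$ is critical. Choose $\lambda$ for $\bar d$ by (4). From (3) we get $\lambda^T(g(x)+\nabla g(x)^Ts)\le0$, and therefore

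$$F(x,\lambda)+\nabla_xF(x,\lambda)^Ts\le F(x,u)-\|s\|^2.\tag{5}$$

Below, $\varepsilon$ stands for terms which are $o((1+\sigma)t^2)$. We have $\nabla_xF(x,\lambda)=H(\lambda)d+o(t)$. When $\sigma>0$ this vector lies in the range of $\nabla g_B(x)$, so $P$ changes it only by $o(t)$. In both cases the left side of (5) equals

$$f(x^*)+(\tfrac12+\sigma)\,d^TH(\lambda)d+\varepsilon.$$

For the right side, the trapezoidal formula gives

$$F(x,u)=f(x^*)-\tfrac12d^Ts+\tfrac12d^T\nabla_xF(x^*,u)+o(t^2).$$

Here $d^Ts=\sigma\|Pd\|^2+\varepsilon$. The vector $\nabla_xF(x^*,u)=\nabla g(x^*)(u-\bar u)$ has norm at most $\|s\|+O(t)$. It lies in the span of the gradients indexed by $S$, and the projection of $d$ on that span is $o(t)$. Thus $F(x,u)\le f(x^*)+\varepsilon$.

Now (5) reads $(\frac12+\sigma)d^TH(\lambda)d\le\varepsilon$. Dividing by $(\frac12+\sigma)t^2$ gives $\bar d^TH(\lambda)\bar d\le0$, contrary to the choice of $\lambda$. ∎

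**III. The test problems.** Let $(k,\delta)$ be the type of an admissible solution, with $k\delta>0$. Some inequality is then active, and by the Mangasarian–Fromovitz condition its gradient is not a combination of the equality gradients. Hence

$$p<r<n,\qquad 1\le\delta\le m-r.\tag{6}$$

In Sections III–V we fix any $r$ and $\delta$ satisfying (6). For a tuple $Q=(Q_0,\dots,Q_\delta)$ of symmetric $n\times n$ matrices, let $\mathcal P(Q)$ be problem (1) with

$$
\begin{aligned}
f(x)&=-(x_1+\dots+x_r),\\
g_i(x)&=x_i&& (i<r),\\
g_{r+j}(x)&=x_r+\tfrac12x^TQ_jx&& (j=0,\dots,\delta),\\
g_i(x)&=-1&& (i>r+\delta).
\end{aligned}
$$

Its jet is denoted by $z_Q(x)$. The jet $z^*=z_Q(0)$ does not depend on $Q$. It belongs to $\Omega$, as is shown by a small multiple of $-(e_{p+1}+\dots+e_r)$, where the $e_i$ are the coordinate vectors.

The origin is a critical point. Its multipliers have $u_i=1$ for $i<r$, and $(u_r,\dots,u_{r+\delta})$ ranges over the unit simplex. The critical directions form the space $T=\{x_1=\dots=x_r=0\}$. Let $\Pi$ be the orthogonal projector onto $T$, and put

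$$\mathcal Q=\{Q\mid \text{some } Q_j \text{ is positive definite on } T\}.$$

This set is open. It is connected, being a union of convex sets which all contain $(\Pi,\dots,\Pi)$.

For $Q\in\mathcal Q$, an interior point of the simplex near a suitable vertex gives a strictly complementary multiplier whose Hessian is positive definite on $T$. In particular the origin is an admissible solution of type $(k,\delta)$.

We first show that a rule with the desired properties cannot be Lipschitz at $z^*$.

PROPOSITION 3.1. *Suppose that, near $z^*$, a rule vanishes on $K$ and is Hölder continuous with an exponent $\alpha>1/2$. Then it fails at the origin for $Q=(\Pi,-\Pi,\dots,-\Pi)$, whatever its number of equations.*

Proof. Let $y\in T$ and $x=y-\frac12\|y\|^2e_r$. At $x$ we have $g_1=\dots=g_r=0$ and $g_{r+j}=-\|y\|^2$ for $1\le j\le\delta$. Also $\nabla g_r=e_r+y$ and $\nabla g_{r+1}=e_r-y$. Replacing the value of $g_{r+1}$ by $0$ gives a jet in $K$, with $u_r=u_{r+1}=1/2$. Hence $\Phi(z_Q(x))=O(\|y\|^{2\alpha})=o(\|x\|)$. ∎

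So the lower bounds cannot rest on differentiating $\Phi$ itself. The next lemma shows that the Jacobian nevertheless has the form which the chain rule would give. Its second step is a case of a theorem of de Seguins Pazzis [16] on range-compatible additive maps; we include a proof.

LEMMA 3.2. *Let $V$ be a real vector space. For each $Q\in\mathcal Q$ let $J(Q):\mathbb R^n\to V$ be linear, and suppose that*

$$J(Q)d=J(Q')d'\quad\text{whenever}\quad z_Q(td)=z_{Q'}(td')\ \text{ for all } t.\tag{7}$$

*Then there are linear maps $M,M_0,\dots,M_\delta:\mathbb R^n\to V$ such that $M$ vanishes on $T$ and*

$$J(Q)=M+\sum_{j=0}^{\delta}M_jQ_j,\qquad Q\in\mathcal Q.\tag{8}$$

Proof. *Step 1.* Write $\Delta_DJ(Q)=J(Q+D)-J(Q)$. By (7),

$$\Delta_DJ(Q)\,d=0\quad\text{if } D_jd=0 \text{ for all } j.\tag{9}$$

Call $D$ *simple with direction* $\xi\neq0$ if one entry is a multiple of $\xi\xi^T$ and the others vanish. If $D,D'$ are simple with nonparallel directions $\xi,\xi'$, then $\Delta_{D'}\Delta_DJ$ vanishes on $\xi^\perp$ and on $\xi'^\perp$. Hence it is zero wherever it is defined.

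Since $n\ge2$, the space of tuples has a basis of simple tuples with directions not parallel to $\xi$. So for simple $D$ the map $\Delta_DJ$ is unchanged by small translations, that is, it is locally constant.

Take an open ball $\mathcal B$ with closure in $\mathcal Q$. Expanding a small $D$ in a fixed basis of simple tuples, we see that $\Delta_DJ$ is constant on $\mathcal B$. Call this constant $\Lambda(D)$. For small $D,D'$ we have $\Lambda(D+D')=\Lambda(D)+\Lambda(D')$. The formula $\Lambda(D)=l\Lambda(D/l)$, with $l$ a large integer, extends $\Lambda$ additively to all tuples. By (9), $\Lambda(D)d=0$ if all $D_jd=0$.

*Step 2.* Fix $j$, and identify a symmetric matrix with the tuple having it as the $j$-th entry and zeros elsewhere. Since $\Lambda(\xi\xi^T)$ vanishes on $\xi^\perp$, we can write $\Lambda(\xi\xi^T)=\mu(\xi)\xi^T$, with $\mu(\xi)\in V$ and $\mu(0)=0$. For independent $\xi,\zeta$ apply $\Lambda$ to the identity

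$$(\xi+\zeta)(\xi+\zeta)^T+(\xi-\zeta)(\xi-\zeta)^T=2\xi\xi^T+2\zeta\zeta^T.$$

Comparing the coefficients of $\xi^T$ and $\zeta^T$ and adding the two equations gives $\mu(\xi+\zeta)=\mu(\xi)+\mu(\zeta)$. Consequently

$$\Lambda(\xi\zeta^T+\zeta\xi^T)=\mu(\xi)\zeta^T+\mu(\zeta)\xi^T.$$

The left side is unchanged when $(\xi,\zeta)$ is replaced by $(t\xi,\zeta/t)$. So $\mu(t\xi)=t\mu(\xi)$, and $\mu$ is a linear map, which we call $M_j$.

Every symmetric matrix is a sum of matrices $\pm\xi\xi^T$. Therefore $\Lambda(D)=\sum M_jD_j$. The map $J-\Lambda$ is unchanged by small translations in $\mathcal B$, so it is a constant $M$ there. Overlapping balls give the same affine map, and $\mathcal Q$ is connected. This proves (8).

*Step 3.* Let $y\in T$. Choose $Q\in\mathcal Q$ and $d$ such that

$$d_r=1,\qquad y^TQ_jd=0\quad(j=0,\dots,\delta),\tag{10}$$

for example $Q_j=\Pi$ and $d=e_r$. The matrix $W=\mathrm{Id}-ye_r^T$ is invertible and is the identity on $T$. So the matrices $Q_j'=W^TQ_jW$ form a tuple $Q'\in\mathcal Q$.

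For $d'=d+y$ we have $Wd'=d$, and (10) gives

$$Q_j'd'=Q_jd,\qquad d'^TQ_j'd'=d^TQ_jd.$$

The first $r$ coordinates of $d$ and $d'$ agree. Hence $z_Q(td)=z_{Q'}(td')$ for all $t$. By (7) and (8), $Md=Md'$, that is, $My=0$. ∎

LEMMA 3.3. *For every nonzero $(b,v_0,\dots,v_\delta)\in T^\perp\times T^{\delta+1}$ there are $Q\in\mathcal Q$ and $d\ne0$ with $d-b\in T$ and $Q_jd=v_j$ for all $j$. One can take $Q$ in the compact set*

$$\mathcal Q_1=\{Q\mid Q_j=\Pi Q_j\Pi \text{ and } \|Q_j\|\le1 \text{ for all } j,\ \ Q_i=\Pi \text{ for some } i\}.$$

Proof. Let $v_i$ be the longest of the $v_j$, and put $d=b+v_i$ and $Q_i=\Pi$. For $j\ne i$ put $Q_j=0$ if $v_j=0$. Otherwise take a reflection of $T$, or the identity, which carries $v_i/\|v_i\|$ to $v_j/\|v_j\|$. Multiply it by $\|v_j\|/\|v_i\|$ and extend it by zero on $T^\perp$. ∎

The space $T^\perp\times T^{\delta+1}$ has dimension $r+k(\delta+1)=n+k\delta$.

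**IV. The lower bound for a fixed rule.**

THEOREM 4.1. *Let* (6) *hold. Every rule with $N<n+k\delta$ equations fails at the origin for some problem $\mathcal P(Q)$, $Q\in\mathcal Q$.*

Proof. Suppose not, and let $J(Q)$ be the derivative of $\Phi(z_Q(x))$ at $0$. Differentiation along lines gives (7), so (8) holds with $V=\mathbb R^N$. The linear map

$$(b,v_0,\dots,v_\delta)\mapsto Mb+\sum M_jv_j$$

from $T^\perp\times T^{\delta+1}$ to $\mathbb R^N$ annihilates a nonzero vector. Take $Q$ and $d$ for this vector from Lemma 3.3. Since $M$ vanishes on $T$, we get $J(Q)d=0$, a contradiction. ∎

One may give up differentiability at the solution and use a nonsmooth Newton method. One then either selects a generalized derivative of $\Phi$ at the current jet and applies the chain rule, or works with limits of Jacobians at nearby points. The same number of equations is needed for these matrices to have full rank.

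THEOREM 4.2. *Let* (6) *hold and let $N<n+k\delta$. In each of the following cases there are a $C^2$ problem, equivalent at the origin to some $\mathcal P(Q)$ with $Q\in\mathcal Q$, and points $x^l\to0$, $x^l\ne0$, with the stated property.*

(i) *If a linear map $G(z):\mathcal J\to\mathbb R^N$ is assigned in any way to every jet, then all the matrices $G(z(x^l))\,z'(x^l)$ have rank less than $n$.*

(ii) *If $\Phi:\mathcal J\to\mathbb R^N$ is Lipschitz near $z^*$, then $\Phi(z(x))$ is differentiable at each $x^l$, and these derivatives converge to a matrix of rank less than $n$.*

Proof. Put $x^l=e_r/l$. For $Q\in\mathcal Q_1$ the jet $\hat z^l=z_Q(x^l)$ does not depend on $Q$. Moreover, at every point $te_r$,

$$z_Q'(te_r)\,d=\iota(d-\Pi d,\ Q_0d,\dots,Q_\delta d),$$

where $\iota:T^\perp\times T^{\delta+1}\to\mathcal J$ is a linear map independent of $t$ and $Q$.

(i) The map $G(\hat z^l)\iota$ has a nontrivial kernel. By Lemma 3.3 there is $Q^l\in\mathcal Q_1$ for which $G(\hat z^l)z_{Q^l}'(x^l)$ has rank less than $n$. On a subsequence $Q^l\to Q\in\mathcal Q_1$. Apply Lemma 2.3 to the differences $\frac12x^T(Q_j^l-Q_j)x$. This gives a problem which is equivalent to $\mathcal P(Q)$ at $0$ and coincides with $\mathcal P(Q^l)$ near $x^l$.

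(ii) By Rademacher's theorem $\Phi$ is differentiable at jets $z^l$ with $\|z^l-\hat z^l\|\le l^{-3}$. On a subsequence $\Phi'(z^l)$ converges to some $G$. By Lemma 3.3 choose $Q\in\mathcal Q_1$ such that $Gz_Q'(0)$ has rank less than $n$. As in the proof of Lemma 2.4, some problem equivalent to $\mathcal P(Q)$ has the jet $z^l$ at $x^l$ along a subsequence. For this problem the derivatives $\Phi'(z^l)z'(x^l)$ tend to $Gz_Q'(0)$. ∎

**V. The square systems satisfying the condition (e).** The problem found in Theorem 4.1 depends on the rule. This leaves room for a family like (2), in which each problem is handled by all sufficiently large values of $C$. We now show that continuity and (e) exclude this. It is enough to let $C$ run through the positive integers.

THEOREM 5.1. *Let* (6) *hold. Let $\Phi_1,\Phi_2,\dots$ be rules with $n$ equations. Suppose that each $\Phi_C$ is continuous in some neighborhood of $z^*$ and vanishes there exactly on $K$. Then there is $Q\in\mathcal Q$ such that infinitely many $\Phi_C$ fail at the origin for $\mathcal P(Q)$. If $\delta\le n-2$, the set of these $Q$ is not a Lebesgue null set.*

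Proof. We first show that the Brouwer index of $\Phi_C(z_Q(x))$ at $x=0$ does not depend on $Q\in\mathcal Q$.

Each $Q$ has a neighborhood whose problems have no nonzero critical point in a common ball about $0$. Otherwise there would be $Q^l\to Q$ and nonzero critical points $x^l\to0$ of $\mathcal P(Q^l)$. By Lemma 2.3 infinitely many of them would be critical for a single problem equivalent to $\mathcal P(Q)$, contrary to Lemma 2.5. So the index is locally constant, by homotopy invariance. Since $\mathcal Q$ is connected, it is a constant $\epsilon_C$.

Suppose now that for every $Q$ only finitely many rules fail. Denote the derivatives at $0$ by $J_C(Q)$. For each $Q$ and all large $C$, the sign of $\det J_C(Q)$ is $\epsilon_C$.

Let $V$ be the space of sequences in $\mathbb R^n$, two sequences being identified if they eventually agree. The sequence $J_C(Q)$ defines a linear map $J(Q):\mathbb R^n\to V$, and (7) holds. By Lemma 3.2 there are matrices $M^{(C)},M_j^{(C)}$ such that $M^{(C)}$ vanishes on $T$ and, for each $Q$,

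$$J_C(Q)=M^{(C)}+\sum M_j^{(C)}Q_j\qquad\text{for all large } C.$$

Consider the polynomials

$$\pi_C(Q)=\epsilon_C\det\Big(M^{(C)}+\sum M_j^{(C)}Q_j\Big).$$

They have degree at most $n$, and $\pi_C(0)=0$ because $k\ge1$. They are affine along every line $Q+tD$ with $D$ simple, since the matrix then changes by multiples of one matrix of rank at most one. For each $Q\in\mathcal Q$ we have $\pi_C(Q)>0$ for all large $C$.

Divide $\pi_C$ by the norm of its coefficient vector and take a convergent subsequence. The limit $\pi$ is a nonzero polynomial with $\pi(0)=0$. It is affine along the same lines and nonnegative on $\mathcal Q$.

Fix $j$. Since $\delta\ge1$, we can choose $i\ne j$. If $Q_i$ is positive definite on $T$, the whole line obtained by adding $t\xi\xi^T$ to $Q_j$ lies in $\mathcal Q$. On this line $\pi$ is affine and nonnegative, hence constant. Thus the derivative of $\pi$ with respect to $Q_j$ vanishes on an open set, and so everywhere. This holds for all $j$. Therefore $\pi\equiv\pi(0)=0$, a contradiction.

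For the last assertion, suppose only that finitely many rules fail for almost every $Q$. Repeat the proof of Lemma 3.2, reading each identity, for fixed increments, as valid for almost every $Q$. Two points need comment.

First, Steps 1 and 2 conclude that a map $h$, equal to $\Delta_DJ$ or to $J-\Lambda$, is locally constant because it is unchanged by small translations. Here $h$ is represented by a sequence of Borel functions, since each $J_C$ is a limit of continuous difference quotients where it exists. So the set $\{(Q,Q')\mid h(Q)=h(Q')\}$ is measurable. Fubini's theorem shows that $h$ is locally constant off a null set.

Second, in Step 3 formula (8) must hold at both $Q$ and $Q'$. This is true for almost every $Q$, because $Q\mapsto Q'$ is a linear bijection preserving $\mathcal Q$. If $y\ne0$ and $\delta+2\le n$, the vectors $e_r,Q_0y,\dots,Q_\delta y$ are independent for almost every $Q$. Then (10) has a solution $d$.

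Thus (8) holds almost everywhere, with $M$ vanishing on $T$. We obtain $\pi\ge0$ almost everywhere in $\mathcal Q$, hence everywhere in $\mathcal Q$, and the contradiction follows as before. ∎

Rules satisfying the hypotheses of Theorem 5.1 exist: $s(z)$ is one.

**VI. The rules with the least number of equations.** Put

$$\eta(z)=\operatorname{dist}(z,K),\qquad \rho(z)=\eta(z)^{1/3}.$$

The *test numbers* of a jet are the numbers $|g_i|$, $i>p$, and the absolute values of the minors of $A$. For $z\notin K$ let

$$I(z)=\{1,\dots,p\}\cup\{i>p\mid |g_i|\le\rho(z)\}.$$

Consider the square submatrices $A_{YB}$, with rows $Y$ and columns $B\subset I(z)$, for which $|\det A_{YB}|>\rho(z)$. Take one of the greatest order, breaking ties by a fixed ordering. If there is none, take $B=Y=\emptyset$. We call $(I(z),B,Y)$ the *pattern* of $z$.

LEMMA 6.1. *Let $x^*$ be admissible and put $t=\|x-x^*\|$. Then $\eta(z(x))=O(t)$ and $t=o(\rho(z(x)))$. In a punctured neighborhood of $x^*$ no test number equals $\rho$, and the pattern is constant. This pattern depends only on $z(x^*)$; its first member is the active set $I$, and $B$ is a basis.*

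Proof. The first estimate holds because $z(x)$ is of class $C^1$ and $z(x^*)\in K$. Lemma 2.5 with $\sigma=0$ and Lemma 2.4 give $\eta(z(x))\ge\gamma t^2$, which proves the second. (For related Hölder estimates see [8].)

The test numbers which vanish at $x^*$ are $O(t)$, so they are eventually smaller than $\rho$. The others stay away from zero, so they are eventually larger than $\rho$. ∎

Given a pattern $(I,B,Y)$ and numbers $\theta=(\theta_i)_{i\in I\setminus B}$, put $c_\theta=c+\sum\theta_ia_i$ and

$$\psi_\theta(z)=c_\theta+A_B(A_B^TA_B)^{-1}(g_B-A_B^Tc_\theta),\tag{11}$$

$$v_i(z)=a_i-A_BA_{YB}^{-1}(a_i)_Y,\qquad i\in I\setminus B.\tag{12}$$

For $\theta=0$, (11) is the gradient of the Lagrangian with the multiplier function of [17] and [12, (36)], formed for the constraints in $B$. The vector $v_i$ vanishes exactly when $a_i$ lies in the range of $A_B$. Its components in $Y$ are always zero, so it counts as $n-|B|$ equations.

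LEMMA 6.2. *Let $x^*$ be admissible, with the pattern of Lemma 6.1. The functions* (11) *and* (12) *vanish at $z(x^*)$. Regarded as functions of $x$, they have the following properties.*

(i) *The system formed by $\psi_0$ and all the $v_i$ has a derivative of rank $n$ at $x^*$.*

(ii) *If $\theta_i=C^{(n+1)^i}$, then $\psi_\theta$ alone has a derivative of rank $n$ at $x^*$ for all but finitely many $C$.*

Proof. The vanishing is clear. Let $u(\theta)$ be the unique vector supported in $I$ with $\nabla_xF(x^*,u(\theta))=0$ and $u_i(\theta)=\theta_i$ for $i\in I\setminus B$. Every Lagrange multiplier has this form. The restriction of $H(u(\theta))$ to $T$ can be written as $H_0+\sum\theta_iH_i$. By (4),

$$\text{the quadratic forms } H_0 \text{ and } H_i,\ i\in I\setminus B, \text{ have no common zero in } T\setminus\{0\}.\tag{13}$$

Since $A_B^T\psi_\theta=g_B$, a vector $d$ annihilated by the derivative $\psi_\theta'$ belongs to $T$. For $d,e\in T$, differentiation of (11) and (12) at $x^*$ gives

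$$e^T\psi_\theta'd=e^T\Big(H_0+\sum\theta_iH_i\Big)d,\qquad e^Tv_i'd=e^TH_id.$$

Here the terms containing derivatives of the coefficients of the gradients drop out, because $e\in T$. So (i) follows from (13).

For (ii) we use the usual argument of maximal rank. Let $\hat H$ have the greatest rank in the linear span of the forms, and suppose $\hat Hd=0$ with $0\ne d\in T$. By (13) one of the forms, say $\tilde H$, has $d^T\tilde Hd\ne0$. On the space spanned by $d$ and the range of $\hat H$, the determinant of $\hat H+\tau\tilde H$ is a nonzero multiple of $\tau$ plus $O(\tau^2)$. This contradicts the choice of $\hat H$.

Hence $\hat H$ is nonsingular. By homogeneity, $\det(H_0+\sum\theta_iH_i)$ is a nonzero polynomial in $\theta$, of degree at most $n$. Kronecker's substitution $\theta_i=C^{(n+1)^i}$ takes its monomials to distinct powers of $C$. The resulting polynomial has finitely many roots. ∎

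The functions (11) and (12) jump when the pattern changes, and they may vanish outside $K$. The next lemma removes both defects.

Let $\Psi:\mathcal J\setminus K\to\mathbb R^N$ be given, for each pattern, by a fixed list whose entries are zeros and components of (11) and (12). Let $E:\mathcal J\setminus K\to\mathbb R^N$ be continuous and nowhere zero. Call a jet $z\notin K$ *opposite* if $\Psi(z)=-\tau E(z)$ for some $\tau\ge0$.

LEMMA 6.3. *There is a continuous rule $\Phi$ with $N$ equations and zero set $K$ which has the following property. Let $x^*$ be admissible, and suppose no problem equivalent to* (1) *at $x^*$ has opposite jets at points arbitrarily near $x^*$. Then $\Phi(z(x))=\Psi(z(x))$ in a punctured neighborhood of $x^*$.*

Proof. Let $Z$ consist of $K$, the opposite jets, and the jets at which some test number equals $\rho$. Put $\Phi=0$ on $K$. Outside $K$ put

$$\chi=\min\Big\{1,\frac{\operatorname{dist}(z,Z)}{\eta(z)^3}\Big\},\qquad \tilde\Phi=\chi\Psi+(1-\chi)E,\qquad \Phi=\min\Big\{1,\frac{\rho}{\|\tilde\Phi\|}\Big\}\tilde\Phi.$$

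The vector $\tilde\Phi$ is never zero: it equals $E$ where $\chi=0$, and the jet is not opposite where $\chi>0$.

Outside the closure of $Z$ the pattern is locally constant, so $\tilde\Phi$ is continuous there. The map $\Psi$ is locally bounded outside $K$, because for $B\neq\emptyset$

$$\det A_B^TA_B\ge(\det A_{YB})^2>\rho^2.$$

Since $\chi$ is continuous and vanishes on the closure of $Z$, the map $\tilde\Phi$ is continuous on all of $\mathcal J\setminus K$. The inequality $\|\Phi\|\le\rho$ gives the continuity of $\Phi$ on $K$.

For $x^*$ as in the statement, Lemmas 6.1 and 2.4 give $\operatorname{dist}(z(x),Z)\ge\gamma t^2$, while $\eta^3=O(t^3)$. So $\chi=1$ for small $t>0$. Also $\|\Psi(z(x))\|=O(t)=o(\rho)$. Hence $\Phi(z(x))=\Psi(z(x))$. ∎

THEOREM 6.4. *There is a family of continuous rules $\Phi_C$, $C>0$, with $n+1$ equations and zero set $K$, such that at every admissible solution $\Phi_C$ is nonsingular for all but finitely many $C$.*

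Proof. Apply Lemma 6.3 to $\Psi=(\psi_\theta,0)$, where $\theta_i=C^{(n+1)^i}$, and to $E=(0,\dots,0,1)$. A jet is opposite only if $\psi_\theta=0$.

Let $C$ be one of the values allowed by Lemma 6.2(ii). The derivative of $\psi_\theta(z(x))$ at $x^*$ is nonsingular and is the same for all equivalent problems. So $x^*$ is an isolated zero for each of them, and Lemma 6.3 applies. ∎

In the next theorem no component is free to carry $E$. We use the direction of $-s(z)$ instead.

THEOREM 6.5. *For every $N>n$ there is a continuous rule with $N$ equations and zero set $K$ which is nonsingular at every admissible solution whose type satisfies $n+k\delta\le N$.*

Proof. Let $\Psi$ consist of $\psi_0$ followed by the components outside $Y$ of all the $v_i$. Cut this list, or fill it with zeros, to length $N$. Outside $K$ put

$$\omega=\min\Big\{1,\frac{\operatorname{dist}(z,\mathcal J\setminus\Omega)}{\eta(z)}\Big\},\qquad E=\Big(-\omega\frac{s(z)}{\|s(z)\|},\ 0,\dots,0,\ 1-\omega\Big).$$

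The first block of $E$ is zero outside $\Omega$. The map $E$ is continuous and nowhere zero.

Let $x^*$ be admissible with $n+k\delta\le N$. Near $x^*$ the list is not cut, and $\omega=1$. By Lemmas 6.2(i) and 6.3 it is enough to show that $z(x)$ is not opposite for $x\ne x^*$ near $x^*$. The argument will apply equally to every equivalent problem.

Suppose $\Psi=-\tau E$ at $z(x)$. The case $\tau=0$ is excluded by Lemma 6.2(i). If $\tau>0$, then all the $v_i$ vanish and $s=\sigma\psi_0$ for some $\sigma>0$. In particular all $a_i$, $i\in I$, lie in the range of $A_B$.

Let $P'$ be the orthogonal projector onto the complement of that range. Near $x^*$ we have $s=-c-Au$ with $u$ supported in $I$, so $P's=-P'c$. By (11), $P'\psi_0=P'c$. Thus $(1+\sigma)P'c=0$, and $c$ also lies in the range of $A_B$.

Now (11) gives $\psi_0=q(x)$, so that $s=\sigma q(x)$. This is excluded by Lemma 2.5. ∎

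For $N=n$ the same proof works on $\Omega$, with $E=-s/\|s\|$. It gives a square rule which is continuous on $\Omega$, vanishes there exactly on $K$, and is nonsingular at all admissible solutions with $k\delta=0$. By Theorem 5.1 these are precisely the types which such square systems can cover.

**VII. The algorithm and conclusion.** Let $\Phi$ be a rule from Theorem 6.4 or 6.5, and let $G(x)$ be the derivative of $\Phi(z(x))$. Newton's iteration for (2) is replaced by the Gauss–Newton iteration

$$x^{l+1}=x^l-\big(G(x^l)^TG(x^l)\big)^{-1}G(x^l)^T\,\Phi(z(x^l)).\tag{14}$$

THEOREM 7.1. *Let $x^*$ be admissible, and let the second derivatives of the data be Lipschitz near $x^*$. Suppose that $C$ is large enough in the case of Theorem 6.4, or that $n+k\delta\le N$ in the case of Theorem 6.5. Then, from every point sufficiently near $x^*$, the iteration* (14) *is defined and converges to $x^*$ Q-quadratically.*

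Proof. Near $x^*$ the function $\Phi(z(x))$ is one rational function of $z(x)$ with nonzero denominators. So $G$ is Lipschitz and of rank $n$ there, and $G^+=(G^TG)^{-1}G^T$ is bounded. Therefore

$$x^{l+1}-x^*=G^+(x^l)\big[G(x^l)(x^l-x^*)-\Phi(z(x^l))\big]=O(\|x^l-x^*\|^2).\qquad ∎$$

Statement (A) of Section 1 follows from Theorems 5.1 and 6.4, and statement (B) from Theorems 4.1 and 6.5. Under (6) the product $k\delta$ is greatest for $r=p+1$ and $\delta=m-p-1$. This gives the count for all admissible solutions together.

COROLLARY 7.2. *Let $n\ge p+2$ and $m\ge p+2$. The least number of equations in a fixed rule which is nonsingular at every admissible solution of every problem* (1) *is*

$$n+(n-p-1)(m-p-1).$$

*The number is the same if the rule is required to be continuous with zero set $K$.*

For example, $n\ge2$ inequalities in $n$ variables require $n^2-n+1$ equations.

The lower bounds do not apply to methods which store a multiplier, or which use second derivatives to choose their equations. The test problems may have nonconvex constraints, so nothing is asserted about the least number for convex problems. The rules of Section VI serve to show that the bounds are attained, and we make no claim about the cost of evaluating the distances which occur in them.

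**References**

[1] R. Andreani, E. H. Fukuda, P. J. S. Silva, *A Gauss–Newton Approach for Solving Constrained Optimization Problems Using Differentiable Exact Penalties*, J. Optim. Theory Appl., Vol. 156 (2013).

[2] M. Anitescu, *Degenerate Nonlinear Programming with a Quadratic Growth Condition*, SIAM J. Optim., Vol. 10 (2000).

[3] M. Anitescu, *A Superlinearly Convergent Sequential Quadratically Constrained Quadratic Programming Algorithm for Degenerate Nonlinear Programming*, SIAM J. Optim., Vol. 12 (2002).

[4] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York 2000.

[5] F. Facchinei, A. Fischer, C. Kanzow, *On the Accurate Identification of Active Constraints*, SIAM J. Optim., Vol. 9 (1998).

[6] F. Facchinei, S. Lucidi, *Quadratically and Superlinearly Convergent Algorithms for the Solution of Inequality Constrained Minimization Problems*, J. Optim. Theory Appl., Vol. 85 (1995).

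[7] R. Fletcher, *A Class of Methods for Nonlinear Programming with Termination and Convergence Properties*, Integer and Nonlinear Programming, North-Holland, Amsterdam 1970.

[8] H. Gfrerer, D. Klatte, *Lipschitz and Hölder Stability of Optimization Problems and Generalized Equations*, Math. Programming, Vol. 158 (2016).

[9] T. Glad, E. Polak, *A Multiplier Method with Automatic Limitation of Penalty Growth*, Math. Programming, Vol. 17 (1979).

[10] W. W. Hager, *Stabilized Sequential Quadratic Programming*, Comput. Optim. Appl., Vol. 12 (1999).

[11] J. D. Hauenstein, C. W. Wampler, *Isosingular Sets and Deflation*, Found. Comput. Math., Vol. 13 (2013).

[12] Nguyen Dinh Hoa, *The Lagrange Multiplier Functions in the Equation Approach to Constrained Optimization*, Univ. Iagellonicae Acta Math., Fasc. 24 (1984).

[13] A. F. Izmailov, M. V. Solodov, *Newton-Type Methods for Optimization Problems without Constraint Qualifications*, SIAM J. Optim., Vol. 15 (2004).

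[14] T.-C. Kuo, *Characterizations of v-Sufficiency of Jets*, Topology, Vol. 11 (1972).

[15] J. Nie, *An Exact Jacobian SDP Relaxation for Polynomial Optimization*, Math. Programming, Vol. 137 (2013).

[16] C. de Seguins Pazzis, *Range-Compatible Homomorphisms on Matrix Spaces*, Linear Algebra Appl., Vol. 484 (2015).

[17] R. A. Tapia, *Diagonalized Multiplier Methods and Quasi-Newton Methods for Constrained Optimization*, J. Optim. Theory Appl., Vol. 22 (1977).

[18] S. J. Wright, *Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution*, Comput. Optim. Appl., Vol. 11 (1998).
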